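\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hspace*{\fill}$\Box$\medskip}

\begin{document}

\title{A Simple Proof that the Cost of Deterministic Truthfulness is Unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dobzinski (2009) showed that extended multi-unit auctions, with two bidders and $m$ items, have a non-truthful FPTAS, while every deterministic truthful mechanism with a bounded approximation ratio needs $m$ bits of communication. His proof rests on a characterization of truthful mechanisms as affine maximizers and on a lower bound for exact welfare maximization. We give a short, self-contained proof that uses neither. It consists of two inequalities between prices and a fooling set. For an integer ratio $\alpha$ and $m\geq 4$, it applies even to mechanisms that are defined only for integer values up to $100\alpha^2m$.
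\end{abstract}

\section{Introduction}

How much welfare is lost when an efficient algorithm must also be truthful? Lavi, Mu'alem, and Nisan \cite{LMN03} found a setting with an FPTAS in which deterministic truthfulness costs a factor of $2$. Papadimitriou, Schapira, and Singer \cite{PSS08} obtained a polynomial gap for combinatorial public projects. Dobzinski \cite{D09} then showed that the gap can be unbounded: extended multi-unit auctions have an FPTAS, but no deterministic polynomial-time truthful mechanism for them has a bounded ratio.

The proof in \cite{D09}, the only one we know of, imports its main steps. It starts from a theorem of Dobzinski and Sundararajan (see \cite{DS08}), by which truthful two-bidder multi-unit auctions that allocate all items and have at least three outcomes are affine maximizers. It extends this characterization to a larger domain, and then applies the communication lower bound of Nisan and Segal \cite{NS06}. In this note we prove the same theorem, in the same setting and with the same bound of $m$ bits, from the definition of truthfulness. No characterization is used or proved. We show only that if one bidder's value for an outcome grows by a fixed multiple of the approximation ratio, then that outcome becomes noticeably cheaper for the other bidder. This is enough for a fooling set. Since no limits are taken, the proof works on a finite domain of integer valuations.

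Several of the ideas come from earlier work. Proving hardness directly from prices is the approach of Dobzinski \cite{D11}. Our fooling set gives a bidder her own prices as a valuation, as in his work on taxation complexity \cite[Theorem 2.1]{D16}. That framework has since given constant-factor separations for combinatorial auctions \cite{AKSW20,RTWZ24}. Forcing a choice between two outcomes by raising both of their values is familiar from proofs of Roberts' theorem \cite{LMN09}. Dobzinski and Nisan \cite{DN11} use the approximation guarantee to prove that prices are monotone, as an early step in a characterization of scalable multi-unit auctions. What we add is Lemma \ref{lem-gap}, which takes the place of the characterization.

\vspace{0.1in}\noindent\textbf{The Setting}: an \emph{extended multi-unit auction} \cite{D09} divides all of $m$ identical items between two bidders, Alice and Bob. Bidder $i$ has a private valuation $v_i:\{0,\ldots,m\}\to\mathbb R_{\geq0}$ with $v_i(0)=0$. It is nondecreasing once a single, privately known, \emph{exceptional} quantity $k_i\in\{1,\ldots,m\}$ is deleted. \emph{Outcome} $k$ gives $k$ items to Bob and the rest to Alice. We write valuations as functions of the outcome:
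\[
a(k)=v_1(m-k),\qquad b(k)=v_2(k).
\]
Thus $a(m)=b(0)=0$, and apart from one exceptional outcome each, $a$ is nonincreasing and $b$ is nondecreasing. The welfare of outcome $k$ is $a(k)+b(k)$. An algorithm has ratio $\alpha$ if its welfare is always at least $1/\alpha$ times the optimum.

\vspace{0.1in}\noindent As in \cite{D09}, the valuations are black boxes and polynomial time means polynomial in $\log m$. The algorithms ask the bidders only for their exceptional quantities and for individual values. The lower bound allows arbitrary queries, since it holds for every deterministic communication protocol whose transcript determines the outcome.

\section{Preliminaries: Prices, Weak Monotonicity, and Transcripts}

A deterministic mechanism chooses an outcome $f(a,b)$ and a payment for each bidder. It is \emph{truthful} if, whatever the other bidder reports, no bidder can increase value minus payment by misreporting. We make no other assumption on the payments. We use three standard facts.

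\begin{itemize}
\item \textbf{The taxation principle.} Fix $b$. Two reports of Alice that lead to the same outcome carry the same payment, since otherwise she would prefer the cheaper report. So every outcome that she can attain has a price, and $f(a,b)$ maximizes her value minus the price over these outcomes.

\item \textbf{Weak monotonicity.} Bob gains neither by reporting $b'$ in place of $b$, nor by reporting $b$ in place of $b'$. Adding the two inequalities cancels the payments:
\begin{equation}\label{eq-wmon}
f(a,b)=k,\quad f(a,b')=l\quad\Longrightarrow\quad b(k)-b(l)\geq b'(k)-b'(l).
\end{equation}

\item \textbf{Transcripts.} If a protocol has the same transcript on $(a,b)$ and on $(a',b')$, then it has that transcript on $(a,b')$ too. This is because each message depends only on the sender's input and on the earlier messages.
\end{itemize}

\section{Deterministic Poly-Time Mechanisms vs.\ Poly-Time Algorithms}

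Fix integers $m\geq4$ and $\alpha\geq1$, and let $H=50\alpha^2m$. Let $f$ be a deterministic mechanism that is truthful and has ratio $\alpha$ on the valuations with values in $\{0,1,\ldots,2H\}$. We first show that Alice's prices respond to Bob's values. We then deduce that $f$ needs $m$ bits, and finish with the FPTAS.

Throughout the lower bound all values are integers, and \emph{we consider only valuations of Bob whose values are less than $H/\alpha=50\alpha m$}. Bob alone then cannot supply a $1/\alpha$ fraction of $H$, so
\begin{equation}\label{eq-force}
\max_k a(k)\geq H\quad\Longrightarrow\quad a(f(a,b))>0.
\end{equation}
Let $e_k$ be the function that is $1$ at outcome $k$ and $0$ elsewhere. By (\ref{eq-force}), Alice can attain any outcome $k<m$ by reporting $He_k$. Define her \emph{discount} $d_b(k)$ to be the price of outcome $0$ minus the price of outcome $k$, when Bob reports $b$. Then $d_b(0)=0$, and the taxation principle gives
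\begin{equation}\label{eq-tax}
f(a,b)=k<m\quad\Longrightarrow\quad a(k)+d_b(k)\geq a(j)+d_b(j)\ \text{ for all } j<m.
\end{equation}
Taking $a=He_0$ and $a=He_k$ shows that $|d_b(k)|\leq H$.

\begin{lemma}\label{lem-mon}
Let $0<k<m$. If $b(k)<b'(k)$, then $d_b(k)\leq d_{b'}(k)+1$.
\end{lemma}

\begin{proof}
Otherwise some integer $x$ satisfies $d_{b'}(k)<x<d_b(k)$. Since $|x|<H$, Alice can report $a=(H+x)e_0+He_k$, with exceptional outcome $k$. By (\ref{eq-force}) the outcome is then $0$ or $k$. By (\ref{eq-tax}), $f(a,b)=k$ and $f(a,b')=0$. Now (\ref{eq-wmon}) gives $b(k)\geq b'(k)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem-gap}
Let $0<k,l<m$. If $b'(l)\geq b(k)+14\alpha$, then $d_{b'}(l)\geq d_b(k)+2$.
\end{lemma}

\begin{proof}
It suffices to prove that
\begin{equation}\label{eq-step}
k\neq l,\quad b'(l)\geq b(k)+7\alpha\quad\Longrightarrow\quad d_{b'}(l)\geq d_b(k)+1.
\end{equation}
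Indeed, take $j\in\{1,2,3\}\setminus\{k,l\}$ and $b''=(b(k)+7\alpha)e_j$. Two applications of (\ref{eq-step}) give $d_{b'}(l)\geq d_{b''}(j)+1\geq d_b(k)+2$.

To prove (\ref{eq-step}), note that $f(3e_k,4\alpha e_l)=l$, because the mechanism must obtain welfare at least $4$. Now change Bob's valuation to
\[
c(0)=0,\qquad c(l)=b'(l)-1,\qquad c(j)=b(k)+1\ \text{ for } j\neq 0,l,
\]
with exceptional outcome $l$. For every $j\neq l$ we have $c(l)-c(j)\geq7\alpha-2>4\alpha$, so by (\ref{eq-wmon}) the outcome does not change: $f(3e_k,c)=l$. Hence $d_c(l)\geq d_c(k)+3$ by (\ref{eq-tax}). Since $b(k)<c(k)$ and $c(l)<b'(l)$, Lemma \ref{lem-mon} gives
\[
d_b(k)\ \leq\ d_c(k)+1\ \leq\ d_c(l)-2\ \leq\ d_{b'}(l)-1,
\]
as required.
\end{proof}

\begin{lemma}\label{lem-cc}
Every protocol that computes $f$ communicates at least $m$ bits on some input.
\end{lemma}

\begin{proof}
Let $\mathcal B$ consist of the $3^{m-1}$ increasing valuations $b$ with $b(0)=0$, $b(m)=42\alpha m$, and
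\[
b(k)\in 14\alpha\cdot\{3k-2,\ 3k-1,\ 3k\}\quad\text{for } 0<k<m.
\]
For each $b\in\mathcal B$ define
\[
a_b(0)=H+1,\qquad a_b(k)=H-\lfloor d_b(k)\rfloor\ \text{ for } 0<k<m,\qquad a_b(m)=0.
\]
These values lie in $\{0,\ldots,2H\}$, and by Lemma \ref{lem-gap} they are nonincreasing on $\{1,\ldots,m\}$. So $a_b$ is a valuation for Alice, with exceptional outcome $0$.\footnote{In fact $a_b$ needs no exception. Since $f(0,e_1)=1$, (\ref{eq-tax}) gives $d_{e_1}(1)\geq0$. Lemma \ref{lem-mon} then gives $d_b(1)\geq-1$, so $a_b(1)\leq a_b(0)$.}

We have $f(a_b,b)=0$. Outcome $m$ is excluded by (\ref{eq-force}), and each outcome $0<k<m$ is excluded by (\ref{eq-tax}), because $a_b(k)+d_b(k)<H+1=a_b(0)$.

Now take distinct $b,b'\in\mathcal B$, named so that $b'(k)\geq b(k)+14\alpha$ for some $0<k<m$. By Lemma \ref{lem-gap},
\[
a_b(k)+d_{b'}(k)\ \geq\ a_b(k)+d_b(k)+2\ \geq\ H+2\ >\ a_b(0),
\]
so $f(a_b,b')\neq0$ by (\ref{eq-tax}). Therefore $(a_b,b)$ and $(a_{b'},b')$ have different transcripts, as otherwise $(a_b,b')$ would share their transcript and their outcome $0$. The protocol thus has at least $3^{m-1}>2^m$ transcripts.
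\end{proof}

It remains to give the FPTAS, which is a variant of the rounding algorithm of \cite{D09} and works for all valuations. Given $0<\epsilon<1$, let $n=\lceil1/\epsilon\rceil$. Ask both bidders for their exceptional outcomes, and let $R$ be the set of all other outcomes. On $R$, the function $a$ is nonincreasing and $b$ is nondecreasing. Let $M$ be Bob's value for the last outcome of $R$. For $i=0,\ldots,n$, use binary search to find the first $t_i\in R$ with $b(t_i)\geq iM/n$. Output an outcome of highest welfare among $t_0,\ldots,t_n$ and the exceptional outcomes. This reads $O(\epsilon^{-1}\log m)$ values.

Let $t$ be an optimal outcome. If $t$ is exceptional, the output is optimal. Otherwise take the largest $i\leq n$ with $iM/n\leq b(t)$. Then $b(t_i)\geq b(t)-\epsilon M$, and $a(t_i)\geq a(t)$ because $t_i\leq t$. Since $M$ is at most the optimal welfare, the output achieves at least a $1-\epsilon$ fraction of the optimum.

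Finally, any finite ratio can be rounded up to an integer, and a mechanism keeps its truthfulness and its ratio when its domain is restricted. So Lemma \ref{lem-cc} also covers mechanisms for real valuations, and we obtain the theorem of \cite{D09}.

\begin{theorem}\label{thm-main}
Extended multi-unit auctions have a (non-truthful) FPTAS. For $m\geq4$, every deterministic truthful mechanism for them with a finite approximation ratio $\alpha$, which may depend on $m$, communicates at least $m$ bits in the worst case. In particular, no such mechanism runs in time polynomial in $\log m$. The lower bound holds even if the domain contains only the valuations with integer values at most $100\lceil\alpha\rceil^2m$.
\end{theorem}

Each value in the restricted domain has $O(\log(\alpha m))$ bits. Hence, for any ratio $\alpha\leq 2^{\mathrm{polylog}(m)}$, the separation persists if the running time may also be polynomial in the length of a value.

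\section{Deterministic Poly-Time Mechanisms vs.\ Randomized Ones}

For completeness we recall the consequence for randomization that is drawn in \cite{D09}. A randomized mechanism is \emph{universally truthful} if it is truthful for every fixed result of its coin flips. Flip a fair coin to pick a bidder $i$, give that bidder the better of the quantities $m$ and $k_i$, give the remaining items to the other bidder, and charge nothing. The chosen bidder gets a favorite outcome and the other has no influence, so this mechanism is universally truthful. It makes a constant number of queries. Its expected welfare is at least $(\max a+\max b)/2$, which is at least half of the optimum. Thus universally truthful polynomial-time mechanisms achieve ratio $2$ in a setting where, by Theorem \ref{thm-main}, deterministic ones achieve no bounded ratio.

\end{document}
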